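# Optimal Mistake Bounds for Predicting Dynamic Difficulty

Claude

*Autonomous unpublished manuscript*

## Abstract

Missura and Gärtner modelled difficulty adjustment as online prediction on a partially ordered set. For $n$ settings, width $w$, and a best static setting with $M$ mistakes, their mistake bound is never below $\lfloor 2wM+(2w-1)\ln n\rfloor$. We show that the problem is governed by two other quantities: the largest size $\kappa\le 2w$ of the boundary of an ideal, and the logarithm $\Lambda$ of the number of ideals. We give $(i)$ a deterministic algorithm with $\kappa M+O(\sqrt{\kappa M\Lambda}+\Lambda)$ mistakes, $(ii)$ proofs that on *every* partial order the coefficient $\kappa$ is exactly optimal and the whole bound is optimal up to a universal constant, $(iii)$ orders on which the square-root term is necessary, and $(iv)$ algorithms that need not know $M$, including a randomised one whose coefficient of $M$ is arbitrarily close to one.

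## 1 Introduction

A game that adapts to its player must keep proposing difficulty settings while learning only in which direction each proposal was wrong. For this task, Missura and Gärtner [1] introduced the algorithm POSM. With learning rate $\beta\in(0,1)$ and a minimum path cover, their main theorem bounds its number of mistakes by

$$
m\le\left\lfloor\frac{\ln n+M\ln(1/\beta)}{\ln\frac{2w}{2w-1+\beta}}\right\rfloor. \tag{1}
$$

For every $\beta$, the coefficient of $M$ is at least $2w$ and the additive term is at least $(2w-1)\ln n$. Both can be too large. On one family of orders, the first is nearly twice what is needed and the second is quadratic in what is needed.

This paper finds the right replacements for each individual order. We define them (in Section 2), describe two algorithms (in Section 4), prove upper and lower bounds (in Section 5), and evaluate these on concrete orders (in Section 6). The main idea is to place belief on antichains rather than on single settings, and to control the expected size of the antichain.

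## 2 Formalisation

Let $(\mathcal K,\preceq)$ be a partial order on $n\ge1$ settings. Its width $w$ is the size of a largest antichain. By Dilworth's theorem, $\mathcal K$ can be partitioned into $w$ chains. An *ideal* is a downward closed set. The *cones* of $x$ are ${\downarrow}x=\{y:y\preceq x\}$ and ${\uparrow}x=\{y:y\succeq x\}$.

We use the game of [1]. In each round:

1. the *player* secretly labels an ideal 'too easy', a disjoint upward closed set 'too difficult', and the rest 'just right';
2. the *master* predicts a setting $x$;
3. the master observes $+1$ (too easy), $-1$ (too difficult), or $0$ (just right).

A nonzero answer is a mistake. The *answered cone* is then ${\downarrow}x$ for $+1$ and ${\uparrow}x$ for $-1$, and none of its settings is just right. Let $m$ count the master's mistakes, let $M_y$ count the rounds in which $y$ is not just right, and let $M=\min_yM_y$.

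The *boundary* $\partial I$ of an ideal $I$ consists of the maximal elements of $I$ and the minimal elements of $\mathcal K\setminus I$. Define

$$
\kappa=\max_I|\partial I|,\qquad \Lambda=\ln\#\{\text{ideals}\},\qquad \Lambda^*=2w+\Lambda\ln\Big(1+\frac{w\ln(n/w)}{\Lambda}\Big).
$$

Taking maximal elements is a bijection from ideals to antichains, the empty set included. Hence $w\le\kappa\le2w$ and $\max\{w\ln2,\ln(n+1)\}\le\Lambda\le w\ln(1+n/w)$. It follows that

$$
\Lambda^*\le 2w+w\ln(n/w)\qquad\text{and}\qquad \Lambda^*\le\Lambda\big(3+\ln(1+\min\{w,\log_2n\})\big). \tag{2}
$$

We write $D(M)$ for the least worst-case number of mistakes of a deterministic master who is promised that $\min_yM_y\le M$. We write $R(M)$ for the corresponding expected number for randomised masters, with the labellings fixed in advance.

## 3 Related Work

We know of no improvement of (1) for general orders. The closest result concerns search without errors. Linial and Saks [2, 3] showed that searching a partially ordered array takes $\Theta(\Lambda)$ comparisons, which is essentially our case $M=0$. We use their counting lower bound and the following theorem.

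**Central element theorem [3].** *Every finite nonempty partial order has an element such that the fraction of ideals containing it lies in $[\delta_0,1-\delta_0]$, where $\delta_0=(3-\log_25)/4>1/6$.*

This theorem loses a constant factor, so it does not by itself identify the coefficient of $M$.

Search with lies on a chain was studied by Rivest et al. [4], and our square-root lower bound adapts the volume argument of that literature. Weighting candidates by their remaining error budget is also standard. Filmus et al. [5] use it for $n$ experts with $k$ labels and bandit feedback, a problem whose deterministic mistake bound they determine as $\Theta(k(\ln(n/k)+M+1))$. That result concerns worst-case advice and does not address a given order.

If the order is ignored, randomised bandit algorithms achieve coefficient $1+\varepsilon$, but with an additive term at least linear in $n$ [6]. Zuo [7] studies sums of monotone losses on a total order, mainly with two observations per round. Our second algorithm uses the implicit normalisation of Audibert and Bubeck [8], and its potential extends the combination of entropy and logarithmic barrier in [9]. What we add is a learning rate for each setting that is tied to $\Lambda$.

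## 4 Algorithms

Both algorithms keep a loss vector $L$, initially zero, and change it only after mistakes. For a vector $c$ and a set $X$ we write $c(X)=\sum_{y\in X}c(y)$. The letter $A$ always denotes an antichain.

Given $\eta>0$, put $f(h)=1-e^{-\eta h}$ and

$$
Z(\theta)=\sum_A e^{\eta(\theta|A|-L(A))},\qquad \Phi=\max_{\theta\le M}\Big\{\frac{\kappa\theta}{9}-\frac{\ln Z(\theta)}{\eta}\Big\}.
$$

The maximum is attained because $Z\ge1$.

---

**Algorithm 1** ANTICHAIN MASTER

**Require:** budget $M$, rate $\eta>0$

After every mistake, add $1$ to $L$ on the answered cone.

*Stage 1.* While the maximiser $\theta$ in $\Phi$ is smaller than $M$:

1. Give $A$ the probability $e^{\eta(\theta|A|-L(A))}/Z(\theta)$.
2. PREDICT an $x$ maximising $\min\{\mathbb Ef(|A\cap{\downarrow}x|),\ \mathbb Ef(|A\cap{\uparrow}x|)\}$.

*Stage 2.* In all later rounds:

3. Give each $A\subseteq V=\{y:L(y)\le M\}$ the weight $2^{M|A|-L(A)}$.
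4. PREDICT an $x$ such that, for each of its cones, the antichains meeting that cone carry at least $1/6$ of the total weight.

---

Stage 2 is wasteful by a constant factor. However, any budget left for it to use up was saved ninefold in Stage 1, so the waste does not reach the leading term.

The second algorithm needs neither $M$ nor sums over antichains. Let

$$
r(v)=1+v+\frac w\Lambda\ln(1+1/v).
$$

Given $\gamma>0$, define $v(u)$ for $u>0$ by $\gamma u=\int_{v(u)}^\infty\frac{dt}{t\,r(t)}$. The integral converges at infinity and diverges at zero, so $v$ is a decreasing bijection of $(0,\infty)$.

---

**Algorithm 2** VARIABLE-RATE MASTER

**Require:** total belief $N\ge w$, rate $\gamma>0$

In every round:

1. Find the unique $\theta<\min L$ for which the beliefs $v_y=v(L(y)-\theta)$ sum to $N$. Put $r_y=r(v_y)$.
2. Choose a setting $x$ and vectors $z^+,z^-\ge0$ supported on ${\downarrow}x$ and ${\uparrow}x$, respectively.
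3. PREDICT $x$. On answer $\pm1$, add $z^\pm$ to $L$.

---

Sections 5.2 and 5.3 specify a deterministic and a randomised choice in line 2.

## 5 Theory

### 5.1 The Optimal Deterministic Bound

Our main result is the following.

**Theorem 1.** *For every finite partial order and every integer $M\ge0$,*

$$
\max\Big\{\kappa(M+1),\frac{\Lambda}{\ln2}\Big\}-1\ \le\ D(M)\ \le\ \kappa M+9\sqrt{\kappa M\Lambda}+30\Lambda .
$$

*If $\mathcal K$ consists of $w$ mutually incomparable chains of $\ell\ge2$ settings each, and $\ln\ell\le M\le\ell^{1/4}/4$, then*

$$
D(M)\ge\kappa M+w\sqrt{M\ln\ell}-w-1 .
$$

In the last case $\kappa=2w$ and $\Lambda=w\ln(\ell+1)$, so $D(M)-\kappa M=\Theta(\sqrt{\kappa M\Lambda})$.

Given an ideal $I$, define the *outward cone* $O(x)$ to be ${\downarrow}x$ if $x\in I$ and ${\uparrow}x$ otherwise. The cones $O(b)$ with $b\in\partial I$ are the *boundary cones*.

**Observation 1.1.** *Every chain within $I$, and every chain within $\mathcal K\setminus I$, lies in a boundary cone. Hence the boundary cones cover $\mathcal K$. Splitting a Dilworth partition along $I$ gives at most $2w$ chains, each lying in a boundary cone.*

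**Observation 1.2.** *Call some sets light, in such a way that subsets of light sets are light. If every setting has a light cone, then $I=\{x:{\downarrow}x\text{ is light}\}$ is an ideal whose outward cones are all light.*

The next proposition supplies the exact coefficient. A cone might meet the random antichain rarely but in many elements, which would limit the effect of an update. The proposition shows that this costs only a factor $1+2\eta$.

**Proposition 1.1.** *For every distribution on antichains,*

$$
\max_x\min\{\mathbb Ef(|A\cap{\downarrow}x|),\ \mathbb Ef(|A\cap{\uparrow}x|)\}\ \ge\ \frac{\eta\,\mathbb E|A|}{\kappa(1+2\eta)} .
$$

*Proof.* Denote the left side by $\delta$. Observation 1.2 gives an ideal $I$ with $\mathbb Ef(|A\cap O(b)|)\le\delta$ for all $b\in\partial I$.

Fix $A$. Assign each $y\in A$ to a boundary cone that contains $y$ and, subject to this, contains the fewest elements of $A$. Let $h(y)\ge1$ be that number of elements. Since $1-e^{-z}\ge z/(1+z)$ for $z\ge0$,

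$$
|A|\le\frac1\eta\sum_{y\in A}\frac{f(h(y))}{h(y)}+\sum_{y\in A}f(h(y)).
$$

The elements assigned to $O(b)$ contribute at most $f(|A\cap O(b)|)$ to the first sum. That sum therefore has expectation at most $\kappa\delta$.

For the second sum, fix for each chain of Observation 1.1 a boundary cone $O(b)$ containing it. The chain contains at most one $y\in A$, and $h(y)\le|A\cap O(b)|$ by minimality. So the second sum has expectation at most $2w\delta\le2\kappa\delta$. Together, $\mathbb E|A|\le\kappa\delta(1/\eta+2)$. $\square$

**Proposition 1.2.** *Let $\omega=\max_A(M|A|-L(A))\ge0$ at the start of Stage 2. As long as $V\neq\emptyset$, line 4 can be carried out and Stage 2 has made at most $12\Lambda+9\omega$ mistakes.*

*Proof.* Let $Y\ge1$ be the total weight in line 3. Initially $Y\le e^\Lambda2^\omega$.

Replace each $y\in V$ by a chain of $2^{M-L(y)}$ copies, ordering copies of different settings as in $\mathcal K$. The weight of $A$ is the number of antichains of the new order that project onto $A$. Take a central element of the new order, and let it be a copy of $x$.

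If an ideal contains this copy, its antichain of maximal elements projects onto a set meeting ${\uparrow}x$. Otherwise, the antichain of minimal elements of its complement projects onto a set meeting ${\downarrow}x$. Both maps from ideals to antichains are injective, so $x$ satisfies line 4.

After a mistake, each antichain meeting the answered cone loses at least half of its weight or disappears. Thus $Y$ is multiplied by at most $11/12\le e^{-1/12}$. This can happen at most $12(\Lambda+\omega\ln2)\le12\Lambda+9\omega$ times. $\square$

For the lower bounds, let $L(y)$ count the answered cones containing $y$, whatever the master.

**Observation 1.3.** *The player can realise any sequence of nonzero answers with $M_y=L(y)$ for all $y$, by labelling everything outside the answered cone 'just right'. Against a deterministic master, these labellings can be computed in advance.*

**Proposition 1.3.** *Let $\ell,M$ be as in Theorem 1, $d=\lfloor\frac12\sqrt{M\ln\ell}\rfloor$, and $q=2M+2d$. On a chain of $\ell$ settings, one answering strategy gives $q$ nonzero answers and keeps $\min L\le M$, whatever the predictions.*

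*Proof.* This is a finite game of perfect information, so it suffices to defeat each deterministic master separately. Note that $2M\le q\le3M$.

Answer by $q$ fair coins. Define $L'(y)$ like $L(y)$, except that when $y$ itself is predicted only the answer $+1$ counts. In each round exactly one of the two answers increases $L'(y)$, so $L'(y)$ is binomial with parameters $q$ and $1/2$. The entropy lower bound on binomial coefficients and the inequality $\mathrm{KL}(\frac12-t\,\|\,\frac12)\le4t^2$ give

$$
\Pr[L'(y)=M]\ge\frac{e^{-4d^2/q}}{q+1}\ge\frac{\ell^{-1/2}}{4M}.
$$

The expected number of such $y$ is at least $\sqrt\ell/(4M)\ge4M>q$. For some outcome of the coins, one of them was therefore never predicted, and it has $L(y)=L'(y)=M$. $\square$

*Proof (of Theorem 1).* We begin with the upper bound. For $M=0$, run Stage 2 alone and apply Proposition 1.2 with $\omega=0$. Now let $M\ge1$.

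In Stage 1 the maximiser $\theta$ is interior, so differentiation gives $\mathbb E|A|=\kappa/9$. A mistake with answered cone $C$ multiplies $Z(\theta)$ by $1-\mathbb Ef(|A\cap C|)$. Keeping $\theta$ fixed and applying Proposition 1.1, we see that $\Phi$ increases by at least $1/(9(1+2\eta))$.

Initially $\Phi\ge-\Lambda/\eta$, as $\theta=0$ shows. At all times $\Phi\le\kappa M/9$. When Stage 1 ends, $\theta=M$ and $Z(M)\ge e^{\eta\omega}$, so $\Phi\le\kappa M/9-\omega$. Setting $\omega=0$ if it never ends, Stage 1 makes at most

$$
(1+2\eta)(\kappa M+9\Lambda/\eta)-9\omega
$$

mistakes. Adding Proposition 1.2 cancels $\omega$:

$$
m\le\kappa M+2\eta\kappa M+9\Lambda/\eta+30\Lambda .
$$

The choice $\eta=2\sqrt{\Lambda/(\kappa M)}$ proves the upper bound.

For the lower bounds we use Observation 1.3. To *answer by* an ideal $I$ means to answer $+1$ on $I$ and $-1$ elsewhere. Then $L(b)$, for $b\in\partial I$, increases only when $b$ itself is predicted. If $|\partial I|=\kappa$, some $b$ still has $L(b)\le M$ after $\kappa(M+1)-1$ rounds. Hence $D(M)\ge\kappa(M+1)-1$.

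Next, answer an optimal master by an arbitrary ideal $I$ for $D(M)+1$ rounds. It must predict every $b\in\partial I$, since otherwise it exceeds its bound while $L(b)=0$. So $I$ is the union of the cones answered $+1$, and is determined by the answers. This gives $2^{D(M)+1}\ge e^\Lambda$.

Finally, on $w$ chains use Proposition 1.3 separately on each chain, with arbitrary nonzero answers after its first $q$ predictions. After $w(q+1)-1$ rounds, some chain has received at most $q$ predictions. Thus $D(M)\ge w(q+1)-1\ge2wM+w\sqrt{M\ln\ell}-w-1$. $\square$

Restarting removes the need to know $M$ and allows the best setting to change over time.

**Corollary 1.1.** *For each $\varepsilon\in(0,1]$ there is a deterministic master that makes at most $(1+\varepsilon)\kappa M_J+O(\Lambda/\varepsilon^2)$ mistakes on every time interval $J$, where $M_J$ is the number of mistakes of the best setting on $J$.*

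*Proof.* Run Algorithm 1 with budget $B=\lfloor400\Lambda/(\kappa\varepsilon^2)\rfloor$, and restart whenever $\min L>B$. The proof above uses only $\min L\le B$. As $\Lambda\le\varepsilon^2\kappa(B+1)/400$, each run makes at most

$$
\kappa B+9\sqrt{\kappa B\Lambda}+30\Lambda+1\le(1+\varepsilon)\kappa(B+1)
$$

mistakes, which is $O(\Lambda/\varepsilon^2)$. A completed run costs every setting at least $B+1$ mistakes. All but at most two of the runs meeting $J$ are completed runs contained in $J$. $\square$

### 5.2 A Bound for All Budgets at Once

Algorithm 2 improves the dependence on $\varepsilon$, at the price of replacing $\Lambda$ by $\Lambda^*$.

**Theorem 2.** *For each $\varepsilon\in(0,1]$, a deterministic version of Algorithm 2 satisfies*

$$
m\le(1+\varepsilon)\kappa M+88\Lambda^*/\varepsilon .
$$

Let $G(u)=\int_u^\infty v(t)\,dt$ and

$$
\Psi(L)=\max_{\theta<\min L}\Big\{N\theta-\sum_yG(L(y)-\theta)\Big\}.
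$$

The objective is concave, and its maximiser is the $\theta$ of line 1.

**Proposition 2.1.** *For all $L,z\ge0$,*

$$
\Psi(L)-\Psi(0)\le N\Big(\min L+\frac{\Lambda^*}{\gamma w}\Big),\qquad \Psi(L+z)-\Psi(L)\ge\sum_y\frac{v_yz_y}{1+2\gamma r_yz_y}.
$$

*Proof.* We have $v'=-\gamma v\,r(v)$ and $r\ge1$, so $0\le G\le v/\gamma$. In particular $\Psi(L)\le N\min L$. If $v(u_0)=N/n$, then $\Psi(0)\ge-Nu_0-N/\gamma$. Since $N\ge w$,

$$
\gamma u_0\le\int_1^\infty\frac{dt}{t^2}+\int_{w/n}^1\frac{dt}{t\,(1+\frac w\Lambda\ln\frac1t)}=\frac{\Lambda^*}w-1 .
$$

This proves the first claim.

The function $t\,r(t)$ is increasing, so $v$ is convex and lies above its tangents. Keeping $\theta$ fixed, setting $y$ therefore contributes at least $v_y\int_0^{z_y}\max\{0,1-\gamma r_y\tau\}\,d\tau$ to the increase. With $s=\gamma r_yz_y$, the integral equals $z_y(1-s/2)$ for $s\le1$ and $z_y/(2s)$ otherwise. Both are at least $z_y/(1+2s)$. $\square$

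The number of ideals enters through an entropy argument.

**Proposition 2.2.** *Let $c:\mathcal K\to[0,\infty)$, and suppose every setting has a cone $C$ with $c(C)<1$. Then $c(\mathcal K)<\kappa$ and $\sum_yc(y)\ln(1/c(y))\le6\Lambda$, where zero terms are omitted.*

*Proof.* All $c(y)$ are below $1$. By Observation 1.2, some ideal $I$ has $c(O(y))<1$ for all $y$. Its boundary cones cover $\mathcal K$, which proves the first claim.

Select each $y\in I$ independently with probability $1-e^{-c(y)}\le c(y)$. Let $S$ be the antichain of minimal selected elements. For $y\in I$ and every $A$,

$$
\Pr[y\in S]=(e^{c(y)}-1)e^{-c({\downarrow}y)}\ge\frac{c(y)}e,\qquad \Pr[S=A]\le\prod_{y\in A}c(y).
$$

Hence the entropy of $S$ satisfies

$$
\Lambda\ge H(S)\ge\mathbb E\sum_{y\in S}\ln\frac1{c(y)}\ge\frac1e\sum_{y\in I}c(y)\ln\frac1{c(y)} .
$$

The same holds on $\mathcal K\setminus I$ with maximal elements, and $2e<6$. $\square$

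**Proposition 2.3.** *Let $0\le c(y)\le2v_y$ for all $y$, and let $c(y)\notin(0,1)$ whenever $v_y\ge2$. If $\sum_yc(y)r_y\ge5\kappa+6w$, then some $x$ has $c({\downarrow}x)\ge1$ and $c({\uparrow}x)\ge1$.*

*Proof.* Otherwise Proposition 2.2 applies. Every $y$ with $c(y)>0$ then has $c(y)<1$ and $c(y)/2\le v_y<2$. Using $w/\Lambda\le1/\ln2$,

$$
r_y\le3+\frac w\Lambda\ln\frac3{c(y)}\le5+\frac w\Lambda\ln\frac1{c(y)}.
$$

Summing gives $\sum_yc(y)r_y<5\kappa+6w$, a contradiction. $\square$

In both applications below we use that $r(v)\le2v$ for $v\ge2$.

*Proof (of Theorem 2).* Take $N=(1+\varepsilon)\kappa$, $\gamma=\varepsilon/22$, and $c(y)=v_y/(1+2\gamma r_y)$. Then $c(y)\le v_y$, and $c(y)\ge1$ if $v_y\ge2$.

Some $x$ has $c$-mass at least $1$ in both cones. Otherwise Propositions 2.2 and 2.3 would give

$$
N=c(\mathcal K)+2\gamma\sum_yc(y)r_y<\kappa+22\gamma\kappa=N .
$$

Choose this $x$, and let $z^\pm$ be the indicator vectors of its cones. By Proposition 2.1, every mistake increases $\Psi$ by at least $1$. Since $\min L\le M$ and $N\le4w$, we obtain $m\le NM+4\Lambda^*/\gamma$. $\square$

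### 5.3 Randomised Masters

The factor $\kappa$ disappears once the master may randomise. In the following upper bound the player may react to all earlier rounds, but does not see the current random choice.

**Theorem 3.** *For each $\varepsilon\in(0,1]$, a randomised version of Algorithm 2 satisfies*

$$
\mathbb Em\le(1+\varepsilon)\min_y\mathbb EM_y+384\Lambda^*/\varepsilon^2 .
$$

*Moreover, on every finite partial order,*

$$
M+\frac\Lambda6-\frac14\ \le\ R(M)\ \le\ M+O\big((\Lambda^*)^{1/3}M^{2/3}+\Lambda^*\big).
$$

Take $\delta=\varepsilon/4$, $N=8w/\delta$, and $\gamma=\delta/(2N)$. Let $p_y=v_y/N$, a probability distribution. Call a choice $(x,z^+,z^-)$ in line 2 a *move* if, for both signs, $\sum_yp_yz_y^\pm=1$ and $z_y^\pm\le2N/r_y$ for all $y$.

**Proposition 3.1.** *There is a distribution on moves with $\mathbb Ez_y^\pm\le1/(1-\delta)$ for all $y$ and both signs.*

*Proof.* First, for every $X$ with $p(X)\ge\delta$ there is a move whose two vectors are supported in $X$. Put $c(y)=2v_y/r_y$ on $X$ and $c(y)=0$ elsewhere. Then $\sum_yc(y)r_y\ge16w\ge5\kappa+6w$, and Proposition 2.3 gives an $x$ with $c$-mass at least $1$ in both cones. As $c(y)=p_y\cdot2N/r_y$ on $X$, restricting the vector $(2N/r_y)_{y\in X}$ to each cone and scaling down yields a move.

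Now suppose the proposition fails. The pairs $(z^+,z^-)$ of moves have a compact convex hull. Strict separation gives functions $g^+,g^-\ge0$ such that every move satisfies

$$
\sum_yp_y\big(g^+(y)z^+_y+g^-(y)z^-_y\big)>\frac{\mathbb E_pg^++\mathbb E_pg^-}{1-\delta}. \tag{3}
$$

Let $Q^\pm(t)=\min\{b:p(g^\pm\le b)\ge t\}$, so that $\int_0^1Q^\pm=\mathbb E_pg^\pm$. For $t\in[\delta,1]$, the set

$$
X_t=\{g^+\le Q^+(t)\}\cap\{g^-\le Q^-(1+\delta-t)\}
$$

has probability at least $\delta$. For a move supported in $X_t$, the left side of (3) is at most $Q^+(t)+Q^-(1+\delta-t)$. The average of this quantity over $t\in[\delta,1]$ is at most the right side of (3), a contradiction. $\square$

For the lower bound, let $\lambda(X)\le\Lambda$ be the logarithm of the number of ideals of the order induced on $X\subseteq\mathcal K$. The following correlation argument is in the spirit of [3].

**Proposition 3.2.** *If a random ideal $W$ of a suborder $F\subseteq\mathcal K$ contains each element with probability at most $1/4$, then $\mathbb E\lambda(W)\le\Lambda/4$.*

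*Proof.* Daykin's inequality [10] states that finite families of sets satisfy $|\mathcal A||\mathcal B|\le|\mathcal A\vee\mathcal B||\mathcal A\wedge\mathcal B|$, where $\vee$ and $\wedge$ form all pairwise unions and intersections. For ideals $W,W'$ of $F$, apply it to the ideals contained in $W$ and those contained in $W'$. This gives

$$
\lambda(W)+\lambda(W')\le\lambda(W\cup W')+\lambda(W\cap W').
$$

Among distributions with the same marginals and no smaller $\mathbb E\lambda(W)$, choose one maximising $\mathbb E|W|^2$. Its support is nested, since otherwise we could move mass from two non-nested ideals to their union and intersection. All nonempty ideals in the support then share an element, so $\Pr[W\ne\emptyset]\le1/4$. As $\lambda(\emptyset)=0$, the claim follows. $\square$

*Proof (of Theorem 3).* In each round, draw a move according to Proposition 3.1. Since $\gamma r_yz^\pm_y\le\delta$, every mistake increases $\Psi$ by at least $N/(1+2\delta)$. Proposition 2.1 gives, for every $y$,

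$$
m\le(1+2\delta)\big(L(y)+16\Lambda^*/\delta^2\big).
$$

Condition on the past and on the current labelling. If $y$ is just right, $L(y)$ does not change. If $y$ is too easy, it lies in no cone answered $-1$, so $L(y)$ grows by at most $z_y^+$. If it is too difficult, $L(y)$ likewise grows by at most $z^-_y$. Therefore $\mathbb EL(y)\le\mathbb EM_y/(1-\delta)$.

The first claim follows from $(1+2\delta)/(1-\delta)\le1+\varepsilon$ and $1+2\delta\le3/2$. Taking $\varepsilon=\min\{1,(\Lambda^*/M)^{1/3}\}$ gives the upper bound on $R(M)$.

For the lower bound, consider a master with guarantee $M+\mu$. Start with $M$ rounds in which everything is too difficult. Then answer by an ideal $I$ for $T=\lfloor4\mu\rfloor+1$ rounds.

For $b\in\partial I$, relabelling $b$ as just right in these $T$ rounds gives a legal sequence with $M_b=M$. It produces the same answers until $b$ is predicted. So the probability that $b$ is not predicted in these rounds is at most $\mu/T\le1/4$.

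Let $U$ be the set of settings outside all $T$ answered cones. The boundary cones cover $\mathcal K$, so each setting lies in $U$ with probability at most $1/4$. The set $U\setminus I$ is an ideal of $\mathcal K\setminus I$, and $U\cap I$ is an ideal of $I$ in the reversed order. Proposition 3.2 yields

$$
\mathbb E\lambda(U)\le\mathbb E\lambda(U\cap I)+\mathbb E\lambda(U\setminus I)\le\Lambda/2 .
$$

Now draw $I$ uniformly, independently of the master's coins. The coins and the $T$ binary answers determine $U$ and $I\setminus U$, and leave at most $e^{\lambda(U)}$ candidates for $I$. Hence $\Lambda=H(I)\le T\ln2+\Lambda/2$. Since $T\le4\mu+1$, this gives $\mu\ge\Lambda/(8\ln2)-1/4\ge\Lambda/6-1/4$. $\square$

## 6 Examples

**A choice followed by a progression.** Place $w$ incomparable settings below a chain of $2^w$ settings. Then $\kappa=w+1$ and $\Lambda=(w+1)\ln2$. Bound (1) is at least $2wM+\Omega(w^2)$, whereas Theorem 1 gives $(w+1)M+O(w\sqrt M+w)$.

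**The grid.** Grids are one of the two structures in the experiments of [1]. The $d\times d$ grid has $w=d$, $\kappa=2d-1$, and $\Lambda=\ln\binom{2d}d=\Theta(d)$. Bound (1) has order at least $dM+d\ln d$, whereas the deterministic optimum has order $dM+d$. Theorem 3 gives $(1+\varepsilon)M+O(\varepsilon^{-2}d\ln\ln d)$.

**The chain.** For $n\ge2$ we have $\kappa=2$ and $\Lambda^*=O(\ln n)$. No deterministic master can beat the coefficient $2$ that (1) approaches. The randomised master makes $(1+\varepsilon)M+O(\varepsilon^{-2}\ln n)$ mistakes in expectation.

## 7 Conclusions

We determined the deterministic mistake bound for difficulty adjustment on every finite partial order. It satisfies $D(M)+1=\Theta(\kappa M+\Lambda)$ with universal constants, and $D(M)=(1+o(1))\kappa M$ whenever $\Lambda=o(\kappa M)$. The order $\kappa M+\Lambda$ is also attained without knowing $M$. Randomisation lowers the optimal coefficient of $M$ from $\kappa$ to $1$.

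Some questions remain open. The randomised additive term exceeds its lower bound by the factor in (2), which is $O(\ln\ln n)$, and we have not shown that the $M^{2/3}$ term is necessary. Algorithm 1 may also take exponential time, and we do not know whether Theorem 1 can be matched in polynomial time.
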